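\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\e}{\varepsilon}
\newcommand{\ba}{\bar\alpha}
\newcommand{\cP}{\mathcal P}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\bW}{\mathbb W}
\newcommand{\av}[1]{\big\langle #1\big\rangle}

\title{Ergodic McKean-Vlasov Games: Sharp Lower Bounds for the Constants of the Master Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks how small the ergodic constants of a globally stable classical solution of the Master equations of Song, Wang, Xu and Zhu can be. Two players control the drift at a quadratic cost. We compare a weighted mean of their constants with the value of a planner, assuming that the weighted state cost is coercive.
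For affine dynamics and convex costs with a conflict of interest, a solution whose measure derivative is $\gamma$-H\"older with constant $L\ge1$, where $1/2<\gamma\le1$, exceeds the planner's value by at least a multiple of $L^{-2/(2\gamma-1)}$. A Linear-Quadratic-Gaussian (LQG) game with explicit nonpolynomial solutions attains this rate for every such $\gamma$, and attains the planner's value itself at $\gamma=1/2$.
If both players control the same direction, we prove a bound that needs neither convexity nor H\"older continuity: it is the planner's value with the control cost inflated, by the factor $4/3$ for equal weights. In scalar LQG games with positive, purely quadratic costs, every stabilizing Riccati solution attains this bound for suitable weights.
\end{abstract}

\section{Introduction}\label{sec:intro}

Feedback equilibria of stochastic differential games are usually found by solving a system of Hamilton-Jacobi-Bellman (HJB) equations. Song, Wang, Xu and Zhu \cite{SWXZ} developed this method for two-player ergodic games with McKean-Vlasov dynamics. Their verification theorem turns a smooth solution $(v_1,v_2,c_1,c_2)$ of a system of Master equations into a Nash equilibrium with long-run costs $(c_1,c_2)$, provided that the law of the controlled state converges. For LQG games they find solutions that are polynomial in the measure.

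These polynomial equilibria are inefficient, and there is reason to hope for better ones. Costs are not discounted. Moreover, a deviation that changes the law of the state is seen by the opponent's feedback and can be punished. With history-dependent strategies, such conditions lead to folk theorems \cite{BCR04,CR20}. This paper studies how close to efficiency the verification method can come when all solutions of the Master equations are allowed, polynomial or not.

To illustrate the answer, consider the model
\begin{equation}\label{eq:model}
 dX_t=\alpha_t\,dt+dW_t\ \text{ in }\R^2,\qquad
 \ell_i(x,a_i)=x_i^2+2(x_i-x_{3-i})+a_i^2,\quad i=1,2,
\end{equation}
in which player $i$ chooses $\alpha_{i,t}$ and minimizes the long-run average of $\ell_i$. A polynomial solution gives each player the cost $2$, while a planner can give each the cost $1$. We show that the best mean cost among stable solutions with an $L$-Lipschitz measure derivative is $1+\Theta(L^{-2})$ as $L\to\infty$. The cost $1$ is attained by a stable solution whose derivative is H\"older continuous with exponent $1/2$, and by none with a larger exponent.

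The main contribution is a pair of lower bounds for games in which the players control the drift at a quadratic cost. Fix positive weights with $\lambda_1+\lambda_2=1$ for which the weighted state cost is coercive, and let $\Lambda$ be the planner's value. Call a solution stable if the law of its state process converges from every initial law. Theorem \ref{thm:holder} treats affine dynamics and convex costs with a conflict of interest. It gives
\begin{equation}\label{eq:intro1}
 \lambda_1c_1+\lambda_2c_2\ \ge\ \Lambda+\kappa L^{-2/(2\gamma-1)}
\end{equation}
for each stable solution whose derivative is $\gamma$-H\"older with constant $L\ge1$, where $1/2<\gamma\le1$. This covers both LQG families of \cite{SWXZ}. Theorem \ref{thm:shared} treats players who control the same direction, and allows nonlinear dynamics and nonconvex costs. It shows that no stable solution does better than a planner whose control cost is multiplied by $1/(1-\lambda_1\lambda_2)$. This bound does not depend on any norm of the solution.

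The second contribution is to show that both bounds are sharp. For \eqref{eq:intro1}, the model \eqref{eq:model} attains both the rate and the threshold $\gamma=1/2$. The bound of Theorem \ref{thm:shared} is attained, for suitable weights, by every stabilizing Riccati solution of a scalar LQG game with positive, purely quadratic costs. Hence no other stable solution on the Wasserstein space is a Pareto improvement on it. We also show that the first LQG game of \cite{SWXZ}, with unit control costs, does have an efficient stationary Nash equilibrium. In that game the obstruction therefore belongs to the Master equations, and the verification theorem has no converse.

Inefficiency of equilibria is a classical subject. Dubey \cite{Dub86} proved it for generic smooth static games, and Ba\c sar and Zhu \cite{BZ11} measured it for linear equilibria of scalar linear-quadratic games. The closest quantitative results that we know are the lower bounds of Cardaliaguet and Rainer \cite{CR19} for mean field games; see also \cite{CDDL23}. There, nobody reacts to an individual deviation. When players do react, Tsutsui and Mino \cite{TM90} and Dockner and Long \cite{DL93} found nonlinear equilibria that approach cooperation as the discount rate vanishes, but these are defined on only part of the state space. Rowat \cite{Row07} studied globally defined strategies, and Jaakkola and Wagener \cite{JW26} described all symmetric equilibria of a public good game, including discontinuous ones. Infinite families of feedback solutions also appear in \cite{BP06,BN18}. These works on nonlinear equilibria treat discounted deterministic games on the line, where the HJB system consists of ordinary differential equations. Our examples reduce to undiscounted games of this kind, and the multiplicity of solutions is not itself new. Our lower bounds hold on an infinite-dimensional state space and assume neither symmetry nor an ansatz. They use an old device, the addition of the equations of a Nash system, which Bensoussan and Frehse employed for a priori estimates \cite{BF00}. Bounding equilibrium costs one weight at a time follows Fudenberg and Levine \cite{FL94}.

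Section \ref{sec:general} formulates the problem and proves the two lower bounds. Section \ref{sec:LQ} contains the LQG applications and the sharpness results, and Section \ref{sec:conclusion} lists what remains open.

We write $\cP_2$ for the probability measures on $\R^d$ with finite second moment, equipped with the Wasserstein distance $\bW_2$. The mean of $\mu$ is $m(\mu)$, and $M(\mu)=\int|x|^2\mu(dx)$. The law and the $L^2$ norm of a random variable are $\cL(X)$ and $\|X\|$. For a process $Y$ we put $\av{Y}_T=\frac1T\int_0^T\E[Y_t]\,dt$. The opponent of player $i$ is always $j=3-i$, and $y_\lambda=\lambda_1y_1+\lambda_2y_2$ for any pair $(y_1,y_2)$.

\section{Lower Bounds in a General Setting}\label{sec:general}

\subsection{Problem Setup}

Let $W$ be a $d$-dimensional Brownian motion on a filtered probability space, and let $B_1,B_2\in\R^d$. A control is a progressively measurable $\R^2$-valued process $\beta$ with $\av{|\beta|^2}_T<\infty$ for all $T$. Its state process and its average costs are
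\begin{gather}
 dX_t=\big(\bar b(\mu_t,X_t)+B_1\beta_{1,t}+B_2\beta_{2,t}\big)dt+\bar\sigma(\mu_t,X_t)\,dW_t,\qquad \mu_t=\cL(X_t),\label{eq:X}\\
 J_i^T(\beta)=\av{F_i(\mu)+\beta_i^2}_T,\qquad i=1,2.\notag
\end{gather}
Unless another initial law is mentioned, $X_0=0$.

\begin{assumption}\label{asm:basic}
The coefficients $\bar b$ and $\bar\sigma$ are Lipschitz on $\cP_2\times\R^d$, and $F_1,F_2$ are continuous on $\cP_2$. The weights $\lambda_1,\lambda_2>0$ satisfy $\lambda_1+\lambda_2=1$, and for some $K>0$,
\[
 |F_i(\mu)|\le K(1+M(\mu)),\qquad F_\lambda(\mu)\ge K^{-1}M(\mu)-K .
\]
\end{assumption}

A running cost $f_i(\mu,x)+r_ia_i^2$ with $r_i>0$ takes the above form after division by $r_i$, with $F_i(\mu)=r_i^{-1}\int f_i(\mu,x)\mu(dx)$. This divides $v_i$ and $c_i$ by $r_i$ and leaves the strategies unchanged. The planner's value is
\[
 \Lambda=\inf_\beta\ \limsup_{T\to\infty}J^T_\lambda(\beta).
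\]

We use the equilibrium concept of \cite{SWXZ}. A pair of feedbacks $\ba_i(\mu,x)$ is admissible if the closed-loop equation has a unique square integrable solution and the joint law of the state and the control converges in $\bW_2$. It is a Nash equilibrium if no player $i$ can lower $\lim_TJ_i^T$ by a change of $\ba_i$ that keeps the pair admissible.

\subsection{Master Equations and the Chain Rule}

A function $v:\cP_2\to\R$ has the flat derivative $\frac{\delta v}{\delta\mu}$ if
\begin{equation}\label{eq:flat}
 v(\nu)-v(\mu)=\int_0^1\!\!\int\frac{\delta v}{\delta\mu}\big((1-h)\mu+h\nu,x\big)\,(\nu-\mu)(dx)\,dh,\qquad \mu,\nu\in\cP_2.
\end{equation}
Write $\partial_\mu v=D_x\frac{\delta v}{\delta\mu}$. We call $v$ \emph{regular} if $\partial_\mu v$ and $D_x\partial_\mu v$ are jointly continuous, $D_x\partial_\mu v$ is bounded, and $|\partial_\mu v(\mu,0)|\le C(1+M(\mu)^{1/2})$. By \eqref{eq:flat}, a regular function satisfies $|v(\mu)|\le C(1+M(\mu))$. Put
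\[
 \cG v(\mu)=\int\Big(\bar b\cdot\partial_\mu v+\tfrac12\mathrm{Tr}\big(\bar\sigma\bar\sigma^\top D_x\partial_\mu v\big)\Big)(\mu,x)\,\mu(dx).
\]
For a pair $(v_1,v_2)$ define
\[
 \ba_i^*=-\tfrac12B_i\cdot\partial_\mu v_i,\qquad q_i=\tfrac12B_j\cdot\partial_\mu v_i .
\]
Thus $\ba_i^*$ minimizes the Hamiltonian of player $i$, and $q_i$ measures the effect of the opponent's control on player $i$. In our setting the Master equations of \cite{SWXZ} read
\begin{equation}\label{eq:master}
 \cG v_i(\mu)+F_i(\mu)+\int\big(2q_i\ba_j^*-|\ba_i^*|^2\big)(\mu,x)\,\mu(dx)=c_i,\qquad \mu\in\cP_2,\quad i=1,2 .
\end{equation}

\begin{definition}\label{def:sol}
A \emph{solution} consists of regular functions $v_1,v_2$ and constants $c_1,c_2$ satisfying \eqref{eq:master}. It is \emph{stable} if, for every initial law in $\cP_2$, equation \eqref{eq:X} with $\beta_t=\ba^*(\mu_t,X_t)$ has a solution whose law converges in $\bW_2$. It is \emph{of class $(\gamma,L)$} if, for $i=1,2$ and all square integrable $X,Y$,
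\begin{equation}\label{eq:holder}
 \big\|\partial_\mu v_i(\cL(X),X)-\partial_\mu v_i(\cL(Y),Y)\big\|\le L\big(\|X-Y\|+\|X-Y\|^\gamma\big).
\end{equation}
\end{definition}

\begin{remark}\label{rem:source}
The verification theorem \cite[Theorem 1]{SWXZ} requires an admissible feedback. Through its Assumption 4, it also requires that $\partial_\mu v_i$ be Lipschitz and that $D_x\partial_\mu v_i$ be bounded and continuous. Any solution to which it applies for all initial laws is therefore stable and of class $(1,L)$, where $L$ is the Lipschitz constant of $\partial_\mu v_i$ on $\cP_2\times\R^d$. We do not need uniqueness of the invariant measure.
\end{remark}

The three lemmas below are stated under Assumption \ref{asm:basic}. The first allows both players to deviate at once.

\begin{lemma}\label{lem:identity}
Consider a solution, a control $\beta$ and an initial law in $\cP_2$. Put $\xi_t=\beta_t-\ba^*(\mu_t,X_t)$, and evaluate $q_i$ at $(\mu_t,X_t)$. Then
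\begin{equation}\label{eq:identity}
 J_i^T(\beta)+\frac{v_i(\mu_T)-v_i(\mu_0)}T=c_i+\av{\xi_i^2+2q_i\xi_j}_T .
\end{equation}
\end{lemma}

\begin{proof}
Every regular $v$ satisfies the chain rule
\begin{equation}\label{eq:chain}
 v(\mu_T)-v(\mu_0)=\int_0^T\Big(\cG v(\mu_t)+\E\big[(B_1\beta_{1,t}+B_2\beta_{2,t})\cdot\partial_\mu v(\mu_t,X_t)\big]\Big)dt .
\end{equation}
This is standard; see \cite[Chapter 5]{CD18}. Under our hypotheses, apply \eqref{eq:flat} between consecutive times of a partition of $[0,T]$, and apply It\^o's formula to $\frac{\delta v}{\delta\mu}$ with the measure frozen. The stochastic integrals have mean zero because $\E\sup_{t\le T}|X_t|^2<\infty$. As the mesh tends to zero, the frozen measures converge to $\mu_t$ in $\bW_2$, and dominated convergence gives \eqref{eq:chain}.

For $v=v_i$, equation \eqref{eq:master} shows that the integrand equals
\[
 c_i-F_i(\mu_t)+\E\big[|\ba_i^*|^2-2\ba_i^*\beta_i+2q_i(\beta_j-\ba_j^*)\big]
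 =c_i-F_i(\mu_t)+\E\big[-\beta_i^2+\xi_i^2+2q_i\xi_j\big].\qedhere
\]
\end{proof}

A deviation by player $i$ alone has $\xi_j=0$. Hence, as in \cite[Proposition 1]{SWXZ}, an admissible $\ba^*$ is a Nash equilibrium with costs $(c_1,c_2)$. Stability enters our lower bounds only through the next lemma.

\begin{lemma}\label{lem:below}
For a stable solution, $v_\lambda$ is bounded below on $\cP_2$.
\end{lemma}

\begin{proof}
Choose $R>0$ such that $F_\lambda\ge c_\lambda+1$ on $\{M>R\}$. The function $v_\lambda$ is bounded on $\{M\le R\}$. If $M(\mu_0)>R$, follow the convergent closed-loop flow from $\mu_0$. By \eqref{eq:identity} with $\xi=0$, the function $v_\lambda(\mu_t)$ decreases at rate at least one while $M(\mu_t)>R$. It is bounded in $t$ because $\mu_t$ converges. So the flow reaches $\{M\le R\}$, and $v_\lambda(\mu_0)\ge\inf_{\{M\le R\}}v_\lambda$.
\end{proof}

\begin{lemma}\label{lem:peano}
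If $v$ is regular and $k_1,k_2\in\R^d$, then \eqref{eq:X} with $X_0=0$ and $\beta_{i,t}=k_i\cdot\partial_\mu v(\mu_t,X_t)$ has a square integrable strong solution on $[0,\infty)$.
\end{lemma}

\begin{proof}
The closed-loop coefficients are continuous, have linear growth, and are Lipschitz in $x$ uniformly in $\mu$. Let $X^n$ solve the equation with $\mu_t$ replaced by $\cL(X^n_{(t-1/n)^+})$. On bounded time intervals, Gronwall's lemma bounds $\E|X_t^n|^4$ and gives $\|X_t^n-X_s^n\|^2\le C|t-s|$, uniformly in $n$. By the Arzel\`a-Ascoli theorem, a subsequence of the flows $\cL(X^n_t)$ converges locally uniformly in $\bW_2$ to a flow $\mu_t$. Let $X$ solve the equation with this flow frozen. Gronwall's lemma and dominated convergence give $\|X_t^n-X_t\|\to0$ along the subsequence, so $\cL(X_t)=\mu_t$.
\end{proof}

\subsection{The first bound: Arbitrary control directions}

\begin{assumption}\label{asm:convex}
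The coefficients $\bar b$ and $\bar\sigma$ are affine functions of $(x,m(\mu))$, and the maps $X\mapsto F_i(\cL(X))$ are convex on $L^2$.
\end{assumption}

Some conflict of interest is necessary, since players who do not interact can be efficient. We ask that the two players, if each were in charge of both controls, would on average do better than under the planner.

\begin{assumption}\label{asm:conflict}
There are controls $\beta^1,\beta^2$, with states $X^1,X^2$, such that $\sup_t(\|X^i_t\|+\|\beta^i_t\|)<\infty$ for $i=1,2$ and
\[
 \Delta:=\Lambda-\sum_{i=1}^2\lambda_i\limsup_{T\to\infty}J_i^T(\beta^i)>0 .
\]
\end{assumption}

\begin{theorem}\label{thm:holder}
Let Assumptions \ref{asm:basic}--\ref{asm:conflict} hold, and let $1/2<\gamma\le1$. There is $\kappa>0$, depending only on the game, $\lambda$ and $\gamma$, such that every stable solution of class $(\gamma,L)$ with $L\ge1$ satisfies
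\[
 \lambda_1c_1+\lambda_2c_2\ge\Lambda+\kappa L^{-2/(2\gamma-1)} .
\]
\end{theorem}

The proof follows the control that a planner would use if $v_\lambda$ were the planner's value function. When $c_\lambda$ is close to $\Lambda$, both $q_1$ and $q_2$ are small along this control. By \eqref{eq:identity}, each player's cost is then almost constant under small joint deviations from it, which is incompatible with the conflict of interest.

\begin{proof}
Constants $C$ depend only on the game and $\lambda$. Terms $o(1)$ may also depend on the solution.

\emph{Step 1: An auxiliary control.} By Lemma \ref{lem:peano} there is a control $\hat\beta$, with state $\hat X$ and law $\hat\mu$, such that
\[
 \hat\beta_{i,t}=-\frac1{2\lambda_i}B_i\cdot\partial_\mu v_\lambda(\hat\mu_t,\hat X_t).
\]
Let $\hat\xi$ and $\hat q$ be the processes of Lemma \ref{lem:identity} for this control. Then $\lambda_i\hat\xi_i=-\lambda_j\hat q_j$, so the weighted sum of the identities \eqref{eq:identity} is
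\[
 J_\lambda^T(\hat\beta)+\av{\lambda_1\hat\xi_1^2+\lambda_2\hat\xi_2^2}_T+\frac{v_\lambda(\hat\mu_T)-v_\lambda(\delta_0)}T=c_\lambda .
\]
Lemma \ref{lem:below} now gives
\begin{equation}\label{eq:aux}
 \limsup_{T\to\infty}\Big(J_\lambda^T(\hat\beta)+\av{\lambda_1\hat\xi_1^2+\lambda_2\hat\xi_2^2}_T\Big)\le c_\lambda .
\end{equation}
In particular $\e:=c_\lambda-\Lambda\ge0$. We will take $\kappa\le1$, so we may assume $\e\le1$. Then \eqref{eq:aux} and the coercivity of $F_\lambda$ yield
\begin{equation}\label{eq:moments}
 \av{|\hat X|^2+|\hat\beta|^2}_T\le C\qquad\text{for all large }T.
\end{equation}

\emph{Step 2: Choice of horizons.} Take $S_n\to\infty$ along which $J_\lambda^{S_n}(\hat\beta)$ tends to its upper limit, which is at least $\Lambda$. By \eqref{eq:moments}, for large $n$ there is $T_n\in[S_n,S_n+\sqrt{S_n}]$ with $M(\hat\mu_{T_n})\le C\sqrt{S_n}$. Since $F_\lambda\ge-K$, we still have $J_\lambda^{T_n}(\hat\beta)\ge\Lambda-o(1)$. Hence \eqref{eq:aux} and the relation $\lambda_i\hat\xi_i=-\lambda_j\hat q_j$ imply
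\begin{equation}\label{eq:small}
 \av{|\hat\xi|^2+|\hat q|^2}_{T_n}\le C\e+o(1).
\end{equation}

\emph{Step 3: A joint deviation.} Since $c_\lambda\ge\Lambda$, Assumption \ref{asm:conflict} provides a player $i$ with
\begin{equation}\label{eq:gain}
 \limsup_{T\to\infty}J_i^T(\beta^i)\le c_i-\Delta .
\end{equation}
For $h\in[0,1]$ let $\beta^{(h)}=(1-h)\hat\beta+h\beta^i$. The dynamics are affine, so its state is $X^{(h)}=(1-h)\hat X+hX^i$. By \eqref{eq:moments}, for large $n$,
\[
 \av{|X^{(h)}-\hat X|^2+|\beta^{(h)}-\hat\beta|^2}_{T_n}\le Ch^2 .
\]
By \eqref{eq:holder} and Jensen's inequality in time, for $k=1,2$,
\[
 \av{|\partial_\mu v_k(\cL(X^{(h)}),X^{(h)})-\partial_\mu v_k(\hat\mu,\hat X)|^2}_{T_n}\le CL^2h^{2\gamma}.
\]
Together with \eqref{eq:small}, these estimates show that the processes of Lemma \ref{lem:identity} for $\beta^{(h)}$ satisfy
\[
 \av{|\xi^{(h)}|^2+|q^{(h)}|^2}_{T_n}\le C(\e+L^2h^{2\gamma})+o(1).
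\]
Moreover $\|X^{(h)}_{T_n}\|^2=o(T_n)$, so the boundary term in \eqref{eq:identity} tends to zero. Therefore
\begin{equation}\label{eq:flatcost}
 \big|J_i^{T_n}(\beta^{(h)})-c_i\big|\le C(\e+L^2h^{2\gamma})+o(1),\qquad 0\le h\le1 .
\end{equation}

\emph{Step 4: Convexity.} By Assumption \ref{asm:convex}, \eqref{eq:gain}, and \eqref{eq:flatcost} at $h=0$,
\[
 J_i^{T_n}(\beta^{(h)})\le(1-h)J_i^{T_n}(\hat\beta)+hJ_i^{T_n}(\beta^i)\le c_i+C\e-h\Delta+o(1).
\]
Compare this with \eqref{eq:flatcost} and let $n\to\infty$. For a constant $C_0\ge\Delta$ we obtain
\[
 h\Delta\le C_0(\e+L^2h^{2\gamma}),\qquad 0\le h\le1 .
\]
The choice $h=\big(\Delta/(2C_0L^2)\big)^{1/(2\gamma-1)}$ gives $\e\ge h\Delta/(2C_0)$, which is the claim.
\end{proof}

\subsection{The second bound: A shared control direction}

Suppose now that $B_1=B_2=B$. Any two nonzero parallel vectors can be reduced to this case by rescaling controls and costs. The state then depends only on the total effort $u=\beta_1+\beta_2$. For $\rho>0$ let
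\[
 \Gamma(\rho)=\inf_u\ \limsup_{T\to\infty}\av{F_\lambda(\mu)+\rho u^2}_T
\]
be the value of the problem with one controller and drift $\bar b+Bu$. The minimum of $\lambda_1\beta_1^2+\lambda_2\beta_2^2$ subject to $\beta_1+\beta_2=u$ is $\lambda_1\lambda_2u^2$, so $\Lambda=\Gamma(\lambda_1\lambda_2)$.

\begin{theorem}\label{thm:shared}
Let Assumption \ref{asm:basic} hold, and let $B_1=B_2$. Every stable solution satisfies
\[
 \lambda_1c_1+\lambda_2c_2\ge\Gamma\Big(\frac{\lambda_1\lambda_2}{1-\lambda_1\lambda_2}\Big).
\]
\end{theorem}

\begin{proof}
Write $\rho=\lambda_1\lambda_2/(1-\lambda_1\lambda_2)$ and $a_i=\ba_i^*$. Here $q_i=-a_i$, so the weighted sum of the equations \eqref{eq:master} is
\[
 \cG v_\lambda+F_\lambda-\int\big(\lambda_1a_1^2+\lambda_2a_2^2+2a_1a_2\big)\,d\mu=c_\lambda .
\]
Using $\lambda_1+\lambda_2=1$, one checks the identity
\begin{equation}\label{eq:square}
 \lambda_1a_1^2+\lambda_2a_2^2+2a_1a_2=\frac{a_\lambda^2}\rho-\frac{(\lambda_1^2a_1-\lambda_2^2a_2)^2}{\lambda_1\lambda_2}.
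\end{equation}
Hence $\cG v_\lambda\le c_\lambda-F_\lambda+\rho^{-1}\int a_\lambda^2\,d\mu$, where $a_\lambda=-\frac12B\cdot\partial_\mu v_\lambda$. By Lemma \ref{lem:peano} we may use the total effort $u_t=\rho^{-1}a_\lambda(\mu_t,X_t)$. The chain rule \eqref{eq:chain} gives
\[
 \frac d{dt}v_\lambda(\mu_t)=\cG v_\lambda(\mu_t)-2\rho\,\E[u_t^2]\le c_\lambda-F_\lambda(\mu_t)-\rho\,\E[u_t^2].
\]
Average over $[0,T]$ and apply Lemma \ref{lem:below}. The result is $\limsup_T\av{F_\lambda(\mu)+\rho u^2}_T\le c_\lambda$.
\end{proof}

\begin{remark}
For any $u$, raising the price of effort from $\lambda_1\lambda_2$ to $\rho$ increases the long-run cost by at least $(\rho-\lambda_1\lambda_2)\liminf_T\av{u^2}_T$. So the bound is strictly larger than $\Lambda$, unless the planner has a minimizing sequence along which this average effort tends to zero.
\end{remark}

\section{Linear Quadratic Games}\label{sec:LQ}

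This section applies the two bounds and shows that they are sharp. We use one classical formula. For $dZ_t=(AZ_t+u_t)dt+dW_t$ in $\R$ with $Z_0=0$, and $g,\rho>0$,
\begin{equation}\label{eq:scalar}
 \inf_u\limsup_{T\to\infty}\av{gZ^2+\rho u^2}_T=P,\quad\text{where } P>0 \text{ and } g+2AP=P^2/\rho .
\end{equation}
Indeed, It\^o's formula gives $\av{gZ^2+\rho u^2}_T+P\|Z_T\|^2/T=P+\rho\av{(u+PZ/\rho)^2}_T$, and a finite cost forces $\liminf_T\|Z_T\|^2/T=0$. The feedback $u=-PZ/\rho$ is optimal. The same argument applies to a sum of such problems.

\subsection{The games of Song, Wang, Xu and Zhu}

The games of Sections 3.2 and 3.3 of \cite{SWXZ} are, after integration of the cost against $\mu$, of the form
\begin{equation}\label{eq:source}
 dX_t=\alpha_t\,dt+dW_t\ \text{ in }\R^2,\qquad \ell_i(\mu,x,a_i)=|x|^2+(\eta_i\cdot m(\mu))^2+r_ia_i^2,
\end{equation}
with $r_i>0$ and $\eta_i\in\R^2$.

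\begin{corollary}\label{cor:source}
Consider \eqref{eq:source}, positive weights with $\lambda_1+\lambda_2=1$, and $1/2<\gamma\le1$. There is $\kappa>0$ such that every stable solution of class $(\gamma,L)$ with $L\ge1$ satisfies
\[
 \lambda_1c_1+\lambda_2c_2\ge\sqrt{\lambda_1r_1}+\sqrt{\lambda_2r_2}+\kappa L^{-2/(2\gamma-1)}.
\]
The value $\sqrt{\lambda_1r_1}+\sqrt{\lambda_2r_2}$ is attained by a planner using linear feedbacks.
\end{corollary}

\begin{proof}
Dividing $\ell_i$ by $r_i$ and taking weights proportional to $\lambda_ir_i$ only rescales the weighted cost, so we check the assumptions in the original units. Assumptions \ref{asm:basic} and \ref{asm:convex} are clear. The terms containing $\eta_i$ are nonnegative and vanish under linear feedbacks, so \eqref{eq:scalar} gives $\Lambda=\sum_i\sqrt{\lambda_ir_i}$. Let $\beta^i$ be given by $\beta^i_i=-X_i/\sqrt{r_i}$ and $\beta^i_j=-kX_j$. Player $i$ then pays $\sqrt{r_i}+1/(2k)$. Since $\lambda_i<\sqrt{\lambda_i}$, Assumption \ref{asm:conflict} holds for large $k$.
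\end{proof}

The corollary fails for Nash equilibria that do not come from the Master equations. The next example adapts the equalizer strategies of repeated games \cite{BNS97}.

\begin{example}\label{ex:nash}
Take $r_1=r_2=1$, $\eta_1=\eta_2=0$ and equal weights in \eqref{eq:source}. Then $\Lambda=\sqrt2$, while the polynomial solution of \cite{SWXZ} has $c_1=c_2=3/2$. Put $s^*=1/(2\sqrt2)$ and
\[
 \ba_i(\mu,x)=-\frac{x_i}{2\Phi(M(\mu))},\qquad
 \Phi(S)=\begin{cases}\max\Big\{s^*,\ S-\dfrac1{4(\sqrt2-S)}\Big\},&0\le S<\sqrt2,\\[1ex] s^*,&S\ge\sqrt2.\end{cases}
\]
The function $\Phi$ is bounded and Lipschitz. The second moment of the state solves $\dot S=2-S/\Phi(S)$. We have $2\Phi(S)>S$ for $S<2s^*$. For $S>2s^*$ we have $2\Phi(S)<S$, because $2S(\sqrt2-S)<1$. Hence $S_t\to2s^*$, and $X$ solves a linear equation whose coefficient converges. So the pair is admissible, the law tends to $\mathcal N(0,s^*I_2)$ from every initial law, and each player pays $2s^*+1/(4s^*)=\sqrt2$.

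Suppose that player 1 deviates admissibly. Let $s_k=\lim_t\E[X_{k,t}^2]$ and $S=s_1+s_2$. The derivatives of $\E[X_{k,t}^2]$ converge, so they tend to zero. This gives $s_2=\Phi(S)$ and $\E[X_{1,t}\alpha_{1,t}]\to-1/2$. By the Cauchy-Schwarz inequality, player 1 pays at least $S+1/(4s_1)$. If $S<\sqrt2$, then $s_1=S-\Phi(S)\le1/(4(\sqrt2-S))$. So the cost is at least $\sqrt2$ in all cases, and the same holds for player 2.

Thus $\ba$ is a Nash equilibrium that attains $\Lambda$. By Corollary \ref{cor:source}, no stable solution of class $(\gamma,L)$ with $\gamma>1/2$ has its constants. The example also shows that the uniqueness asserted in \cite[Proposition 2]{SWXZ} does not hold among all admissible feedbacks.
\end{example}

\subsection{A game that attains the first bound}

We return to the model \eqref{eq:model} with equal weights. Here $F_\lambda=M/2$, and \eqref{eq:scalar} gives $\Lambda=1$. Assumptions \ref{asm:basic} and \ref{asm:convex} hold. Under the feedbacks $\beta^i_i=-X_i$ and $\beta^i_j=1-X_j$, player $i$ pays $-1$, so Assumption \ref{asm:conflict} holds too.

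\begin{proposition}\label{prop:sharp}
For every $\e\in[0,1)$, the Master equations of \eqref{eq:model} have a stable solution with $c_1=c_2=1+\e$. Its feedback is a Nash equilibrium with a unique invariant measure. Moreover, there is an absolute constant $C$ such that:
\begin{description}
\item[(i)] if $\e>0$, the solution satisfies Assumption 4 of \cite{SWXZ} and is of class $(\gamma,C\e^{1/2-\gamma})$ for every $\gamma\in[1/2,1]$;
\item[(ii)] if $\e=0$, the solution is of class $(1/2,C)$.
\end{description}
\end{proposition}

\begin{remark}
For $\gamma>1/2$ and $L>C$, choose $\e=(C/L)^{2/(2\gamma-1)}$. With Theorem \ref{thm:holder}, this shows that the infimum of $c_\lambda-\Lambda$ over stable solutions of class $(\gamma,L)$ lies between two positive multiples of $L^{-2/(2\gamma-1)}$. Part (ii) shows that no positive gap survives at $\gamma=1/2$.
\end{remark}

\subsubsection{Proof of Proposition \ref{prop:sharp}}

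Write $m=m(\mu)$ and $z=m_1-m_2$. For a continuous function $\phi$ of linear growth, consider
\[
 v_1(\mu)=\int x_1^2\,d\mu-2\int_0^{z}\phi(s)\,ds,\qquad v_2(\mu)=\int x_2^2\,d\mu-2\int_0^{-z}\phi(s)\,ds .
\]
These functions are regular, with $\partial_\mu v_1=(2x_1-2\phi(z),\,2\phi(z))$ and the symmetric formula for $v_2$. Thus $\cG v_i=1$ and
\[
 \ba_1^*=-x_1+\phi(z),\quad \ba_2^*=-x_2+\phi(-z),\quad q_1=\phi(z),\quad q_2=\phi(-z).
\]
With $c_1=1+\e$, the first equation of \eqref{eq:master} becomes
\begin{equation}\label{eq:phi}
 2z+2z\phi(z)-\phi(z)^2+2\phi(z)\phi(-z)=\e,\qquad z\in\R .
\end{equation}
The second is the same equation at $-z$. For $\e=1$, the choice $\phi=-1$ gives the polynomial solution mentioned in Section \ref{sec:intro}.

Let $\e\in[0,1)$. For $\tau\in\R$, let $y=y(\tau)$ be the root in $[\sqrt\e,1)$ of
\begin{equation}\label{eq:y}
 y^2-\e=\tau^2(1-y)(3-y).
\end{equation}
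It exists and is unique, since the difference of the two sides is strictly increasing on $[0,1]$, nonpositive at $\sqrt\e$ and positive at $1$. The function $y$ is even and continuous. It is real analytic, except at $\tau=0$ when $\e=0$, and
\[
 y'=\frac{\tau(1-y)(3-y)}{y+\tau^2(2-y)} .
\]
By \eqref{eq:y}, the square of the numerator is $(y^2-\e)(1-y)(3-y)\le3y^2$. Hence $|y'|\le\sqrt3$, and clearly $\tau y'\ge0$. If $y\le1/2$, then \eqref{eq:y} gives $y\ge|\tau|$. Consequently the odd function $z(\tau)=\tau y(\tau)$ satisfies
\begin{equation}\label{eq:zprime}
 z'(\tau)\ge y\ge\max\big\{\sqrt\e,\ \min\{|\tau|,1/2\}\big\},
\end{equation}
and is a homeomorphism of $\R$. Define
\[
 \phi(z(\tau))=z(\tau)-\tau-y(\tau).
\]
For $\e>0$ this function is real analytic. We have $\phi(\pm z)=-y\pm\omega$ with $\omega=-\tau(1-y)$, so the left side of \eqref{eq:phi} equals
\[
 \big[2z(1-y)+2y\omega\big]+\big[y^2+2z\omega-3\omega^2\big]=0+\big[y^2-\tau^2(1-y)(3-y)\big]=\e .
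\]
This proves \eqref{eq:phi}.

Next we estimate the modulus of continuity. Take two parameters at distance $l$, and let $\delta$ be the distance between the corresponding values of $z$. Integrating \eqref{eq:zprime} gives
\[
 \delta\ge\sqrt\e\,l,\qquad \delta\ge2\int_0^{l/2}\min\{t,1/2\}\,dt\ge\tfrac14\min\{l^2,l\}.
\]
If $l\ge1$, then $l\le4\delta$. If $l\le1$, then $l\le2\sqrt\delta$, and for $\e>0$ and $\gamma\in[1/2,1]$ also
\[
 l\le\big(\delta/\sqrt\e\big)^{2\gamma-1}\big(2\sqrt\delta\big)^{2-2\gamma}\le2\e^{1/2-\gamma}\delta^\gamma .
\]
The two values of $\phi$ differ by at most $\delta+(1+\sqrt3)l$. In particular $\phi$ has linear growth, and it is Lipschitz when $\e>0$. The values of $z$ at $\cL(X)$ and $\cL(Y)$ differ by at most $\sqrt2\,\|X-Y\|$, so (i) and (ii) follow.

It remains to check stability. Under $\ba^*$ the means satisfy
\[
 \dot m_1=-m_1+\phi(z),\qquad \dot m_2=-m_2+\phi(-z),\qquad \dot z=z-2\tau .
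\]
Since $\tau$ has the sign of $z$ and $|\tau|\ge|z|$, we have $z\dot z\le-z^2$. The equation for $z$ has a unique forward solution even when $\e=0$, because its right side is smooth away from zero and a solution that reaches zero stays there. Thus $z_t\to0$ and $m_{i,t}\to\phi(0)=-\sqrt\e$. The centered state $Y=X-m$ solves $dY=-Y\,dt+dW$. So the closed-loop equation has a unique solution, the pair $\ba^*$ is admissible, and from every initial law
\[
 \mu_t\to\mathcal N\big(-\sqrt\e\,(1,1)^\top,\tfrac12I_2\big)\quad\text{in }\bW_2 .
\]
This limit is therefore the only invariant measure, and Lemma \ref{lem:identity} shows that $\ba^*$ is a Nash equilibrium. \qed

\subsection{Games that attain the second bound}

Consider the scalar dynamics
\begin{equation}\label{eq:shared}
 dX_t=(AX_t+\alpha_{1,t}+\alpha_{2,t})\,dt+dW_t,\qquad A\in\R .
\end{equation}
To obtain a planar state as in \cite{SWXZ}, one can add an uncontrolled Ornstein-Uhlenbeck coordinate and charge both players its square. This shifts the bounds and the constants below by the same amount.

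\begin{proposition}\label{prop:riccati}
\begin{description}
\item[(i)] Let $\ell_i=g_ix^2+a_i^2$ with $g_1,g_2>0$, and let $(p_1,p_2)$ be any stabilizing solution of the Riccati system, that is,
\begin{equation}\label{eq:riccati}
 g_i+2Ap_i-p_i^2-2p_1p_2=0\quad(i=1,2),\qquad p_1+p_2>A .
\end{equation}
Then $p_i>0$, and $v_i=p_iM$, $c_i=p_i$ is a stable solution. It attains the bound of Theorem \ref{thm:shared} for weights proportional to $p_i^{-1/2}$. Thus every stable solution satisfies
\[
 \frac{c_1-p_1}{\sqrt{p_1}}+\frac{c_2-p_2}{\sqrt{p_2}}\ge0 .
\]
\item[(ii)] Let $A=0$, $\ell_1=(x-\theta)^2+a_1^2$ and $\ell_2=(x+\theta)^2+a_2^2$ with $\theta>0$, and take equal weights. The infimum of $(c_1+c_2)/2$ over all stable solutions equals the bound of Theorem \ref{thm:shared}, which is $\theta^2+1/\sqrt3$. The planner's value is $\theta^2+1/2$.
\end{description}
\end{proposition}

\begin{proof}
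(i) For $v_i=p_iM$ we have $\ba_i^*=-p_ix$ and $\cG v_i=2Ap_iM+p_i$. So \eqref{eq:riccati} gives a stable solution with $c_i=p_i$. It also gives $2p_i(p_1+p_2-A)=g_i+p_i^2$, whence $p_i>0$. For the stated weights $\lambda_1^2p_1=\lambda_2^2p_2$, so the last term of \eqref{eq:square} vanishes at $a_i=p_i$. The weighted sum of the equations \eqref{eq:riccati} is therefore $g_\lambda+2Ap_\lambda=p_\lambda^2/\rho$, with $\rho=\lambda_1\lambda_2/(1-\lambda_1\lambda_2)$. By \eqref{eq:scalar}, $\Gamma(\rho)=p_\lambda$. Theorem \ref{thm:shared} then gives $c_\lambda\ge p_\lambda$ for every stable solution.

(ii) Here $F_\lambda=M+\theta^2$, so $\Gamma(\rho)=\theta^2+\sqrt\rho$ by \eqref{eq:scalar}. The planner has $\rho=1/4$, and the bound has $\rho=1/3$. To approach the bound, fix $\e>0$ and try
\[
 v_i(\mu)=\frac{M(\mu)-m^2}{\sqrt3}-2\int_0^m\psi_i(s)\,ds,\qquad c_i=\theta^2+\frac1{\sqrt3}+\e,
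\]
where $m=m(\mu)$. Then $\ba_i^*=-(x-m)/\sqrt3+\psi_i(m)$. In terms of $f=\psi_1+\psi_2$ and $k=\psi_1-\psi_2$, the difference and the sum of the equations \eqref{eq:master} are
\[
 fk=-4\theta m,\qquad k^2-3f^2=4(\e-m^2).
\]
With $\mathrm i=\sqrt{-1}$, both hold if
\[
 k-\mathrm i\sqrt3\,f=2\big(\e-m^2+2\sqrt3\,\mathrm i\,\theta m\big)^{1/2}.
\]
The radicand avoids $(-\infty,0]$, so the principal root is analytic in $m$ and has $k>0$. Its derivative is bounded, because the modulus of the radicand is at least a positive multiple of $1+m^2$. Thus $\psi_1,\psi_2$ are Lipschitz. The mean solves $\dot m=f(m)=-4\theta m/k(m)$ and tends to zero. The centered state is an Ornstein-Uhlenbeck process with rate $2/\sqrt3$. So the solution is stable, and we let $\e\downarrow0$.
\end{proof}

In part (ii), the choice $\e=3\theta^2$ makes the radicand a perfect square and gives a polynomial solution. Other stable solutions can thus lower its mean cost by any amount less than $3\theta^2$, and by no amount greater than $3\theta^2$.

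\begin{remark}
Theorem \ref{thm:shared} needs a solution that is defined and stable on all of $\cP_2$. Take $A=0$ and $g_1=g_2=1$ in part (i), so that $\Lambda=1/2$ and the bound is $1/\sqrt3$. For $1/2<c<1/\sqrt3$ let $v_1=v_2=V(M)$, where
\[
 V'(M)=\frac{1+\sqrt{1+12M(M-c)}}{6M}.
\]
Then $V'+M-3M(V')^2=c$, so \eqref{eq:master} holds with $c_1=c_2=c$ at every measure except $\delta_0$. The second moment solves $\dot M=1-4MV'(M)$, whose rest points are $M_\pm=\frac12\big(c\pm\sqrt{c^2-1/4}\big)$. It converges to $M_+$ whenever it starts above $M_-$. These are the analogues of the locally defined equilibria of \cite{TM90,DL93}.
\end{remark}

\begin{remark}
The gap grows with the number of players. Let $N$ players share the dynamics $dX=\sum_i\alpha_i\,dt+dW$, with $\ell_i=x^2+a_i^2$, and take equal weights. The proof of Theorem \ref{thm:shared} applies once \eqref{eq:square} is replaced by
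\[
 \frac1N\sum_i\Big(2a_i\sum_ka_k-a_i^2\Big)\le(2N-1)\Big(\frac1N\sum_ia_i\Big)^2 .
\]
Every stable solution therefore has mean cost at least $(2N-1)^{-1/2}$, with equality for $v_i=(2N-1)^{-1/2}M$. The planner pays only $1/N$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

We have proved two limits on the equilibria that stable solutions of the Master equations can deliver, for drift controls with quadratic cost and a coercive weighted state cost. In convex games with affine dynamics and a conflict of interest, coming within $\e$ of the planner's value requires a Lipschitz constant of order at least $\e^{-1/2}$ as $\e\to0$, and reaching it requires a H\"older exponent of at most $1/2$. With a shared control direction, there is a lower bound that does not depend on the H\"older exponent or constant at all. Each limit is attained in an LQG game.

Two questions remain. The rate in Theorem \ref{thm:holder} is attained by the model \eqref{eq:model}, but we do not know whether it is attained by the games \eqref{eq:source}, or whether their stable solutions stay uniformly away from the planner's value. Also, the convexity assumption is used only to produce a joint deviation with a first-order gain. It would be useful to replace it by a checkable condition for nonlinear dynamics.

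\end{document}
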